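# A fast Johnson–Lindenstrauss transform for every target norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian matrix sends every unit vector to a standard normal vector, and so it yields a Johnson–Lindenstrauss lemma for any target norm. We show that this property can be had, up to a negligible error, within a constant factor of the cost of a Fast Fourier Transform. For $n$ an odd power of 2 and an integer $r\ge1$, we construct a random orthogonal matrix $U$ that can be applied with $O(rn\log n)$ arithmetic operations. For each fixed unit vector $x$, the image $Ux$ can be coupled with a uniformly distributed unit vector $\theta$ so that
$$\mathrm{Prob}[\|Ux-\theta\|>\gamma^r]\le e^{-r\gamma n}\qquad\text{for all }\gamma\in[\tfrac1n,\tfrac12].$$

It follows that $N$ points of $\ell_2^d$ can be mapped into $\ell_1^k$, $k=O(\varepsilon^{-2}\log N)$, with distortion $1+\varepsilon$ and $O((d+k)\log(d+k))$ operations per point, with no relation assumed among $N$, $d$ and $\varepsilon$. We also obtain Milman's version of Dvoretzky's theorem, for every norm on $\mathbf R^k$, with an embedding computable in $O(k\log k)$ operations. We count exact operations on real numbers, and one fixed factor of $U$ is found by the probabilistic method.

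# 1 Introduction

Johnson and Lindenstrauss [16] proved that $N$ points of a Euclidean space can be mapped linearly into $\mathbf R^k$, $k=O(\varepsilon^{-2}\log N)$, with every distance changed by a relative amount of at most $\varepsilon$. The map can be given by a $k\times d$ matrix $G$ with independent standard normal entries. The proof then needs only the following property.

**Statement 1.1** *For every unit vector $x\in\mathbf R^d$, the image $Gx$ is distributed as a standard normal vector $g\in\mathbf R^k$.*

This property does not refer to a norm in the target space. For a normed space $X=(\mathbf R^k,\|.\|_X)$, let
$$E_X=\mathbf E[\|g\|_X],\qquad L_X=\max_{\|y\|=1}\|y\|_X,\qquad k_*(X)=(E_X/L_X)^2,$$
where $\|.\|$ is the Euclidean norm. By Statement 1.1 and Gaussian concentration, $\|Gx\|_X$ lies between $(1-\varepsilon)E_X$ and $(1+\varepsilon)E_X$, except with probability $2e^{-\varepsilon^2k_*(X)/2}$. A union bound over pairs of points gives a Johnson–Lindenstrauss lemma with target $X$. A union bound over a net gives Milman's version of Dvoretzky's theorem [20], [9].

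Multiplication by $G$ takes about $kd$ operations. Ailon and Chazelle [2] found faster maps into $\ell_2^k$ and $\ell_1^k$, made of a randomized Fourier transform and a sparse matrix. Matoušek [19] showed that the nonzero entries of the sparse matrix can be random signs. He also isolated the difficulty with non-Euclidean targets: for a non-Gaussian matrix $A$, the expectation of $\|Ax\|_X$ generally depends on the unit vector $x$. For $\ell_1$ he controlled this dependence by a one-dimensional central limit theorem. For a general norm, the joint distribution of all $k$ coordinates matters.

Most later work concerns the Euclidean target. Ailon and Liberty [3] obtained time $O(d\log k)$ for $k\le d^{1/2-c}$. Restricted isometries give time $O(d\log d)$ with extra logarithmic factors in $k$ [4], [17]. Jain, Pillai, Sah, Sawhney, and Smith [15] reached the optimal $k$ in time $O(d\log d)$ when $k$ is smaller than $d$ by a polylogarithmic factor. See [6], [22] for recent developments. Fast maps into $\ell_1$ or $\ell_p$ are treated by Dirksen, Mendelson, and Stollenwerk [8] and by Chiclana and Iwen [7], again in restricted ranges of the parameters.

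The closest relative of Statement 1.1 among fast maps is due to Pillai and Smith [21]. They proved that Kac's walk, which repeatedly rotates a random pair of coordinates, makes a fixed unit vector nearly uniform in $O(n\log n)$ steps. A parallel version appears in [18]. However, $t$ steps of this walk leave a coordinate vector untouched with probability $(1-2/n)^t$. Thus the failure probability after $O(n\log n)$ steps is only polynomially small, while the union bounds above may need $e^{-cn}$.

**This paper.** We prove an approximate form of Statement 1.1 for a fast map, valid down to exponentially small probabilities. A *gate* is an orthogonal map of $\mathbf R^n$ that acts on two of the coordinates and fixes the others.

**Theorem 1.2** *Let $n$ be an odd power of 2 and let $r\ge1$ be an integer. There is a random orthogonal $n\times n$ matrix $U$, always a product of at most $Crn\log n$ gates, with the following property. For every unit vector $x\in\mathbf R^n$, one can couple $U$ with a uniformly distributed $\theta\in S^{n-1}$ so that*
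$$\mathrm{Prob}\big[\|Ux-\theta\|>\gamma^r\big]\le e^{-r\gamma n}\qquad\text{for all }\gamma\in[\tfrac1n,\tfrac12].$$
*Here $C$ is an absolute constant.*

At probability level $e^{-\gamma n}$, a 1-Lipschitz function of $\theta$ may itself deviate by about $\sqrt\gamma$, and the error $\gamma^r$ is much smaller. Hence we recover both the Gaussian expectation and, up to a factor arbitrarily close to 1, the Gaussian constant in the tail bound (Theorem 5.1).

In Section 5 we deduce a fast Johnson–Lindenstrauss transform for every target norm. For $\ell_1$ it has dimension $\lceil4\varepsilon^{-2}\log(4/\delta)\rceil$ at failure probability $\delta$, for all $\varepsilon,\delta\in(0,1)$. We also deduce a fast form of Dvoretzky's theorem. For fixed $r$, the number of gates in Theorem 1.2 has the optimal order.

The proof has two parts. In Sections 2 and 3 we find a fixed matrix $W$, made of $O(n\log n)$ gates, that spreads every sparse vector. This part builds on ideas from restricted isometries [23], [4], [17] and from expander constructions of Euclidean sections [12], [14].

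In Section 4 we alternate $W$ with random rotations of blocks of eight coordinates. We follow two vectors using a block version of the proportional coupling of [21]. The matrix $W$ serves to spread the *difference* of the two vectors, after which the small rotations shrink it with overwhelming probability. The gain is relative to the current distance, so the step can be iterated. This turns crude estimates with poor exponents into Theorem 1.2.

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line; we have not tried to make them practical. We finish this section by listing the standard facts that we use. See [5] for (F1)–(F4).

(F1) Let $\xi$ be uniform in $\{-1,1\}^n$. Then $\mathrm{Prob}[\langle a,\xi\rangle>t\|a\|]\le e^{-t^2/2}$. If $f$ is convex and 1-Lipschitz, then $\mathrm{Prob}[f(\xi)>\mathbf E[f(\xi)]+t]\le e^{-t^2/8}$.

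(F2) If $f$ is 1-Lipschitz, then $\mathrm{Prob}[f(g)>\mathbf E[f(g)]+t]\le e^{-t^2/2}$. For $\theta$ uniform in $S^{n-1}$ we have $\mathrm{Prob}[\theta_1>t]\le e^{-nt^2/2}$.

(F3) (McDiarmid) If $Z$ is a function of $N$ independent variables, and changing one variable changes $Z$ by at most $a$, then $\mathrm{Prob}[Z>\mathbf E[Z]+t]\le e^{-2t^2/(Na^2)}$.

(F4) (Dudley) A centered process with subgaussian increments with respect to a metric has expected supremum at most $C\int_0^\infty\sqrt{\log N(s)}\,\mathrm ds$, where $N(s)$ is the covering number at radius $s$.

(F5) (Gabber and Galil [10]; see [13, Section 8]) For every $m$ there are permutations $\pi_1,\dots,\pi_8$ of $\mathbf Z_m^2$ such that the operator $h\mapsto\frac18\sum_ih\circ\pi_i^{-1}$ has norm at most $5\sqrt2/8$ on the functions with zero mean.

# 2 Random signs and sparse vectors

Let $0<\gamma\le1$. A vector in $\mathbf R^n$ is *$\gamma$-sparse* if it has at most $\gamma n$ nonzero coordinates. We write $u_S$ for $u$ with the coordinates outside $S$ set to zero. For a vector $u$ and a matrix $O$ we put
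$$\|u\|_{(\gamma)}=\max_{|S|\le\gamma n}\|u_S\|,\qquad \omega_O(\gamma)=\max\{\|Ov\|_{(\gamma)}: v\text{ is $\gamma$-sparse},\ \|v\|\le1\}.$$
These quantities depend only on $\lfloor\gamma n\rfloor$ and vanish for $\gamma<1/n$. When bounding them by increasing functions of $\gamma$, we may therefore assume $\gamma\in\{\frac1n,\frac2n,\dots,1\}$.

Let $\mathcal N_\gamma$ be a union of $\frac12$-nets, each of size at most $5^{\lfloor\gamma n\rfloor}$, in the unit spheres of all coordinate subspaces of dimension $\lfloor\gamma n\rfloor$. Then
$$|\mathcal N_\gamma|\le(5e/\gamma)^{\gamma n}\le e^{3\sqrt\gamma\,n}.$$
The maximum of any seminorm over the $\gamma$-sparse unit vectors is at most twice its maximum over $\mathcal N_\gamma$. Similarly, $\|z\|_{(\gamma)}\le2\max_{w\in\mathcal N_\gamma}\langle w,z\rangle$.

To *cut $u$ at level $\gamma$* means to write $u=u^\sharp+u^\flat$, where $u^\sharp$ consists of the coordinates exceeding $\|u\|/\sqrt{\gamma n}$ in absolute value. Then
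$$u^\sharp\text{ is $\gamma$-sparse},\qquad\|u^\sharp\|\le\|u\|_{(\gamma)},\qquad\|u^\flat\|_\infty\le\|u\|/\sqrt{\gamma n}.$$

From now on $n$ is a power of 2. Let $H$ be the symmetric orthogonal Walsh matrix, with entries $\pm n^{-1/2}$; it is a product of $O(n\log n)$ gates. The letters $D,D',D_1,D_2$ denote independent diagonal matrices with independent uniform signs on the diagonal.

**Lemma 2.1** *Let $O$ be a fixed orthogonal matrix, let $\|u\|\le1$, and let $\alpha,\gamma\in(0,1]$ and $t>0$. Then*

(i) $\mathrm{Prob}\big[\|ODu\|_{(\gamma)}>8\gamma^{1/4}\sqrt n\,\|u\|_\infty\big]\le e^{-5\sqrt\gamma\,n}$;

(ii) $\mathrm{Prob}\big[\|ODu\|_{(\alpha^3)}>\omega_O(\alpha)+8\alpha^{1/4}\big]\le e^{-5\alpha^{3/2}n}$;

(iii) $\mathrm{Prob}\big[\|HDu\|_{(\gamma)}>2\gamma^{1/4}+3\sqrt t\,\|u\|_\infty\big]\le e^{-t}$.

**Proof.** For $w\in\mathcal N_\gamma$, the number $\langle w,ODu\rangle$ is a sum of random signs whose coefficient vector has length at most $\|u\|_\infty$. By (F1), it exceeds $4\gamma^{1/4}\sqrt n\|u\|_\infty$ with probability at most $e^{-8\sqrt\gamma n}$. A union bound gives (i).

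For (ii), cut $u$ at level $\alpha$. We always have $\|ODu^\sharp\|_{(\alpha^3)}\le\omega_O(\alpha)$, and we apply (i) to $u^\flat$ with $\gamma=\alpha^3$.

For (iii), we have $\|z\|_{(\gamma)}\le(\gamma n)^{1/4}\|z\|_4$ and $\mathbf E[\|HDu\|_4^4]\le3/n$. So $\mathbf E[\|HDu\|_{(\gamma)}]\le(3\gamma)^{1/4}$. As a function of the signs, $\|HDu\|_{(\gamma)}$ is convex and $\|u\|_\infty$-Lipschitz, and (F1) applies. □

The next lemma is an instance of the entropy method of Rudelson and Vershynin [23].

**Lemma 2.2** *There is a diagonal sign matrix $D_0$ such that $W_0=HD_0H$ satisfies $\omega_{W_0}(\gamma)\le C\sqrt\gamma\log^3n$ for all $\gamma$.*

**Proof.** Fix $\gamma\ge1/n$. The number $\omega_{HDH}(\gamma)$ is the supremum of $\sum_iD_{ii}(Hv)_i(Hw)_i$ over pairs of $\gamma$-sparse unit vectors $v,w$. By (F1), this process has subgaussian increments in the metric $\|H(v-v')\|_\infty+\|H(w-w')\|_\infty$.

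Since $\|v\|_1\le\sqrt{\gamma n}$, the vector $v$ is the expectation of a random vector $V$ with values in $\{0,\pm\sqrt{\gamma n}\,e_1,\dots,\pm\sqrt{\gamma n}\,e_n\}$. We have $\|HV\|_\infty\le\sqrt\gamma$. Let $s\le4\sqrt\gamma$, which covers all radii up to the diameter. By (F3), the average $\bar V$ of $O(\gamma s^{-2}\log n)$ independent copies of $V$ satisfies $\|H(\bar V-v)\|_\infty\le s/4$ with positive probability. Counting the possible averages gives $\log N(s)\le C\gamma s^{-2}\log^2n$.

For $s\le1/n$ we use the volume bound $\log N(s)\le Cn\log(C/s)$ instead. Now (F4) yields $\mathbf E[\omega_{HDH}(\gamma)]\le C\sqrt\gamma\log^2n$. We choose $D_0$ so that the sum of $\gamma^{-1/2}\omega_{HD_0H}(\gamma)$ over $\gamma=1,\frac12,\frac14,\dots,\frac1n$ is at most its expectation. The other values of $\gamma$ follow by monotonicity. □

We put
$$\kappa_0=(\log n)^{-96},\qquad R=HD'W_0D.$$

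**Proposition 2.3** *Let $n$ be sufficiently large and let $O$ be a fixed orthogonal matrix. With probability at least $1-2n^2e^{-2\sqrt n}$, we have*
$$\|ROv\|_{(\gamma)}\le C(\kappa^{1/32}+\gamma^{1/4})\|v\|$$
*for all $\gamma\in(0,1]$, all $\kappa\le\kappa_0$, and all $\kappa$-sparse $v$.*

**Proof.** Fix positive multiples $\kappa\le\kappa_0$ and $\gamma$ of $1/n$, and fix $v\in\mathcal N_\kappa$. Put $\alpha=\kappa^{1/8}$. Since $\alpha\le(\log n)^{-12}$, Lemma 2.2 gives $\omega_{W_0}(\alpha)\le C\alpha^{1/4}$. By Lemma 2.1(ii), the vector $z=W_0DOv$ satisfies $\|z\|_{(\alpha^3)}\le C\alpha^{1/4}$, except with probability $e^{-5\alpha^{3/2}n}\le e^{-5\sqrt\kappa n}$.

Cut $z$ at level $\alpha^3$, and apply Lemma 2.1(iii) to $z^\flat$ and $D'$ with $t=5\alpha^4n=5\sqrt\kappa n$. Outside another event of probability $e^{-5\sqrt\kappa n}$, we get
$$\|HD'z\|_{(\gamma)}\le C\alpha^{1/4}+2\gamma^{1/4}+3\sqrt{5\alpha}.$$
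It remains to take a union bound over $v$, $\kappa$ and $\gamma$, using $\sqrt\kappa\,n\ge\sqrt n$. □

# 3 A fast matrix that spreads all sparse vectors

We call an orthogonal matrix $W$ *$(K,a)$-spreading* if $\omega_W(\gamma)\le K\gamma^a$ for all $\gamma\in(0,1]$. Unlike the bound in Lemma 2.2, this condition is useful when $\gamma$ is a small constant.

**Theorem 3.1** *For every power of two $n$, there is a $(C,c)$-spreading $n\times n$ matrix $W$ that is a product of $O(n\log n)$ gates.*

The theorem follows from two applications of the next proposition.

**Proposition 3.2** *For every sufficiently large power of two $n$, there is a power of two $b\le(\log n)^C$ with the following property. If some $(K,a)$-spreading matrix of order $b$ is a product of $bp$ gates, then some $(K',a')$-spreading matrix of order $n$ is a product of $3np+O(n\log n)$ gates. Here $K'$ and $a'>0$ depend only on $K$ and $a$.*

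**Proof of Theorem 3.1.** Let $O$ be a Haar-distributed orthogonal matrix of order $b$. By (F2) and a union bound over pairs from $\mathcal N_\gamma$, the probability of $\omega_O(\gamma)>8\gamma^{1/4}$ is at most $e^{-2\sqrt\gamma b}\le e^{-2\sqrt b}$ for $\gamma\ge1/b$. Since $be^{-2\sqrt b}<1$, there is an $(8,\frac14)$-spreading matrix of every order $b$. Like every orthogonal matrix of that order, it is a product of $O(b^2)$ gates.

Proposition 3.2 now gives spreading matrices of order $n$ with $n(\log n)^{O(1)}$ gates. Using these as the small matrices in a second application, we get $O(n\log n)+n(\log\log n)^{O(1)}$ gates. Bounded orders are covered by the first paragraph. □

We need a permutation of coordinates that comes from an expander. Let $b=8^j$ and $n=bm^2$. We index the coordinates by pairs $(B,i)$ with $B\in\mathbf Z_m^2$ and $1\le i\le b$. The coordinates with a common $B$ form a *block*. Let $\pi_1,\dots,\pi_b$ be all the $j$-fold compositions of the permutations in (F5), and let $\Pi$ move coordinate $(B,i)$ to position $(\pi_i(B),i)$. It is a product of at most $n$ gates.

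The operator $\mathcal Ah=\frac1b\sum_ih\circ\pi_i^{-1}$ has norm at most $\lambda=(5\sqrt2/8)^j$ on functions with zero mean. So if $h$ has mean $\bar h$, Chebyshev's inequality shows that
$$\text{the fraction of blocks $B$ with }\mathcal Ah(B)>\bar h+s\text{ is at most }(\lambda\|h\|_\infty/s)^2.\tag{1}$$

**Proof of Proposition 3.2.** Let $j$ be the smallest positive integer with the parity of $\log_2n$ for which $\lambda\le\kappa_0^2$. Then $b=8^j\le(\log n)^C$, and $n/b$ is a square. Let $Q$ apply the given matrix of order $b$ to every block. We show that
$$W=R\,Q\,\Pi D_2\,Q\,\Pi D_1\,Q$$
is spreading with probability tending to 1.

Conditioning on $D_1$ and $D_2$, we may assume that the conclusion of Proposition 2.3 holds for the three matrices
$$O=Q,\qquad O=Q\Pi D_2Q,\qquad O=Q\Pi D_2Q\Pi D_1Q.$$
The last of these gives $\omega_W(\gamma)\le C\gamma^{1/32}$ for $\gamma\le\kappa_0$.

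Now let $\gamma>\kappa_0$ and put $\sigma=\gamma^{1/8}$. We may assume $3\sigma\le1$, since otherwise the bound $\omega_W\le1$ suffices. Fix $v\in\mathcal N_\gamma$. We follow $v$ through the factors of $W$ and split off pieces of three kinds:

- A *small* piece has length at most $K(3\sigma)^a$.
- A *flat* piece has $\ell_\infty$ norm at most $2/(\sigma\sqrt n)$. It is split off just before $D_1$, $D_2$, or the factor $D$ of $R$, and it depends only on earlier signs.
- A *thin* piece is $\kappa_0$-sparse. It is split off just before the second or the third factor $Q$.

Every splitting is a restriction to a set of coordinates, so all vectors that occur have length at most 1.

For such a vector $u$, define the *weight* of a block $B$ as $h(B)=\frac nb\|u_B\|^2$. The average weight is at most 1. Call $B$ *light* if $u$ has at most $3\sigma b$ nonzero coordinates in it. In each light block we can cut $(Qu)_B\in\mathbf R^b$ at level $\sigma$. The parts marked $\sharp$ together form a small piece. The part marked $\flat$ satisfies
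$$|(Qu)^\flat_{(B,i)}|^2\le\frac{h(B)}{\sigma n}.\tag{2}$$
In particular, $Q$ turns the light blocks of weight at most $2/\sigma$ into a small piece and a flat piece.

*The first factor $Q$.* Here $u=v$. Let $\mathcal B_1$ consist of the blocks that are not light or have weight above $1/\sigma$. Their fraction is at most $\gamma/(3\sigma)+\sigma\le2\sigma$. The other blocks give a small piece and a flat piece. What remains is a vector $u_1$ supported on the blocks of $\mathcal B_1$.

*The second factor $Q$.* Here $u=\Pi D_1u_1$. The fraction of nonzero coordinates in a block $B$ is at most $\mathcal A\mathbf 1_{\mathcal B_1}(B)$. By (1), the fraction of blocks that are not light is at most $\lambda^2/\sigma^2\le\kappa_0/2$. Together with the blocks of weight above $2/\kappa_0$, they carry a thin piece, which we remove.

We apply $Q$ to the remaining blocks, cut them, and remove the small piece. The blocks of weight at most $1/\sigma$ then give a flat piece. What remains is a vector $u_2$ supported on a set $\mathcal B_2$ of blocks, of fraction at most $\sigma$. Let $h_2$ equal the weight of $u$ on $\mathcal B_2$ and zero elsewhere. By (2),
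$$|(u_2)_{(B,i)}|^2\le\frac{h_2(B)}{\sigma n},\qquad \bar h_2\le1,\qquad\|h_2\|_\infty\le\frac2{\kappa_0}.$$

*The third factor $Q$.* Here $u=\Pi D_2u_2$. The weight of a block $B$ is at most $\mathcal Ah_2(B)/\sigma$. We apply (1) to $\mathbf 1_{\mathcal B_2}$ and to $h_2$. All blocks are light and have weight at most $2/\sigma$, except for a fraction of at most
$$\lambda^2/\sigma^2+4\lambda^2/\kappa_0^2\le5\kappa_0^2\le\kappa_0.$$
The exceptional blocks carry a thin piece, and the others give a small piece and a flat piece. Nothing remains.

Thus $Wv$ is the sum of the images of eight pieces. We estimate their contributions to $\|Wv\|_{(\gamma)}$. A small piece contributes at most its length. A thin piece contributes at most $C(\kappa_0^{1/32}+\gamma^{1/4})\le C\gamma^{1/32}$, by Proposition 2.3.

For a flat piece we condition on all sign matrices except the one that acts on it next. By Lemma 2.1(i), it contributes at most $16\gamma^{1/4}/\sigma=16\gamma^{1/8}$, except with probability $e^{-5\sqrt\gamma n}$. Summed over the three flat pieces, all $v\in\mathcal N_\gamma$, and all multiples $\gamma$ of $1/n$, these probabilities total at most $3ne^{-2\sqrt n}$.

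Hence $W$ is $(K',a')$-spreading with $a'=\min(a/8,1/32)$, with probability tending to 1. □

We fix $W$ as in Theorem 3.1 for the rest of the paper. Lemma 2.1(ii) with $\alpha=\gamma^{1/3}$ gives,  for every vector $v$ and every $\gamma\in(0,1]$,
$$\mathrm{Prob}\big[\|WDv\|_{(\gamma)}>C\gamma^c\|v\|\big]\le e^{-5\sqrt\gamma\,n}.\tag{3}$$

# 4 Rotating blocks along an expander

In this section we prove Theorem 1.2. For bounded $n$ a Haar-distributed $U$ will do. So let $n=8m^2$ be large, and define the blocks, $\Pi$ and $\mathcal A$ as in Section 3, now with $b=8$.

A *layer* is a matrix $\Pi\Gamma$, where $\Gamma$ applies an independent Haar-distributed orthogonal $8\times8$ matrix to each block. A *round* consists of $WD$ followed by $\log_2n$ independent layers, so it is a product of $O(n\log n)$ gates. The matrix $U$ will be a product of $O(r)$ independent rounds.

In the analysis we replace a layer by the nonlinear random map
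$$x\mapsto\Pi\big((\|x_B\|\,\theta_B)_B\big),\tag{4}$$
where the $\theta_B$ are independent and uniform in $S^7$. For each fixed $x$, the image under (4) has the same distribution as $\Pi\Gamma x$. The map (4) preserves lengths. It also never increases distances, because
$$\sum_B(\|x_B\|-\|y_B\|)^2\le\|x-y\|^2.$$
Let $\Psi$ be a round in which every layer is replaced by an independent copy of (4).

**Proposition 4.1** *There are constants $c_0,\gamma_0\in(0,1)$ such that for all $x,y\in\mathbf R^n$ of equal length and all $\gamma\in[3/n,\gamma_0]$,*
$$\mathrm{Prob}\big[\|\Psi x-\Psi y\|>\gamma^{c_0}\|x-y\|\big]\le e^{-\gamma n}.$$

We first derive the theorem from this.

**Proof of Theorem 1.2.** Let $U$ be a product of $q$ independent rounds, where $q=O(r)$ satisfies $q\ge4r/\gamma_0$ and $q\ge4(r+1)/c_0$. Let $\Psi_1,\dots,\Psi_q$ be independent copies of $\Psi$, and let $y$ be an independent uniform unit vector. Put
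$$x^*=\Psi_q\cdots\Psi_1x,\qquad\theta=\Psi_q\cdots\Psi_1y.$$
The trajectory of a single vector is the same Markov chain for the linear layers and for the maps (4). So $x^*$ is distributed as $Ux$, and $\theta$ is uniform. Sampling $U$ from its conditional distribution given $Ux=x^*$ defines the coupling.

Given $\gamma\in[\frac1n,\frac12]$, put $\beta=\max(\gamma_0\gamma,3/n)$. For large $n$ we have $\beta\le\gamma_0$ and $\beta\le\sqrt\gamma$. Call a round *successful* if it multiplies the distance between the two trajectories by at most $\beta^{c_0}$. By Proposition 4.1, each round fails with probability at most $e^{-\beta n}$, whatever happened before. Since $\beta n\ge3$, the probability of $q/2$ or more failures is at most
$$2^qe^{-q\beta n/2}\le e^{-q\beta n/4}\le e^{-r\gamma n}.$$
No round increases the distance. So with fewer failures we have $\|x^*-\theta\|\le2\gamma^{c_0q/4}\le\gamma^r$. □

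To prove Proposition 4.1, we use the fact that (4) acts linearly on the squares of the coordinates. We write $x^2$ for the vector of these squares. Given the $\theta_B$ of one layer, define a linear map $P_1$ by
$$(P_1e)_{(\pi_i(B),i)}=\theta_{B,i}^2\sum_{j=1}^8e_{(B,j)}.$$
Its matrix is nonnegative, with all column sums equal to 1.

Let $T$ be a composition of $L\ge1$ independent maps (4), and let $P=P_L\cdots P_1$ be the corresponding product. Then $(Tx)_j=s_j\sqrt{(P(x^2))_j}$, where the signs $s_j$ come from the last layer and do not depend on $x$. Consequently,
$$|(Tx-Ty)_j|^2\le\min\left\{|(P(x^2-y^2))_j|,\ \ \frac{|(P(x^2-y^2))_j|^2}{(Ty)_j^2},\ \ (P((x-y)^2))_j\right\}.\tag{5}$$
The first two bounds follow from $|\sqrt s-\sqrt t|=|s-t|/(\sqrt s+\sqrt t)$, and the second is used only when $(Ty)_j\ne0$. The third is the triangle inequality for the seminorm $x\mapsto\sqrt{(P(x^2))_j}$.

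**Lemma 4.2** *Let $\rho=153/160$. If $e\in\mathbf R^n$ has mean $\bar e=\frac1n\sum_je_j$ and $\|e\|_\infty\le K$, then*
$$\mathrm{Prob}\big[\|Pe\|^2>40n(\bar e^2+\rho^LK^2)\big]\le\exp(-10^{-4L}n).$$

**Proof.** Let $F_l\in\mathbf R^{n/8}$ be the vector of block sums of $P_l\cdots P_1e$. Its mean is $8\bar e$ for every $l$. Put $V_l=\mathbf E[\|F_l-8\bar e\mathbf 1\|^2]$. Then $\mathbf E[\|F_l\|^2]=V_l+8n\bar e^2$ and $V_0\le8nK^2$.

Each $\theta_{B,i}^2$ has expectation $\frac18$ and variance $\frac3{80}-\frac1{64}=\frac7{320}$. Two of these variables in the same block have covariance $\frac1{80}-\frac1{64}<0$. So, given $F_l$, the vector $F_{l+1}$ has expectation $\mathcal AF_l$, and the variances of its coordinates sum to at most $\frac7{40}\|F_l\|^2$. By (F5),
$$V_{l+1}\le\tfrac{25}{32}V_l+\tfrac7{40}(V_l+8n\bar e^2)=\rho V_l+\tfrac75n\bar e^2.$$
Hence $V_l\le8n\rho^lK^2+32n\bar e^2$, and
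$$\mathbf E[\|Pe\|^2]\le\mathbf E[\|F_{L-1}\|^2]\le9n\rho^LK^2+40n\bar e^2.$$

Each $P_l$ multiplies the $\ell_\infty$ norm by at most 8 and does not increase the $\ell_1$ norm. So $\|Pe\|_\infty\le8^LK$, and changing one of the $Ln/8$ vectors $\theta_B$ changes $Pe$ by at most $2\cdot8^LK$ in the $\ell_1$ norm. It therefore changes $\|Pe\|^2$ by at most $4\cdot8^{2L}K^2$. By (F3), $\|Pe\|^2$ exceeds its expectation by more than $n\rho^LK^2$ with probability at most
$$\exp\big(-n\rho^{2L}/(L8^{4L})\big)\le\exp(-10^{-4L}n).\qquad\square$$

**Proof of Proposition 4.1.** By homogeneity we may assume $\|x\|=\|y\|=\sqrt n$. Define $M$ by $M^{C_1}=1/(2\gamma)$, and let $L$ be the smallest integer with $\rho^L\le M^{-6}$. We choose the constant $C_1\ge2$ so large that $10^{4L}\le M^{C_1}$ whenever $M\ge2$, and then $\gamma_0$ so small that $M\ge2$.

Since $M^{C_1}\le n$, we have $L\le\log_2n$. Let $T$ consist of the first $L$ layers of $\Psi$. The later layers do not increase distances, and we ignore them. We will exclude eight events, each of probability at most $\exp(-n/M^{C_1})=e^{-2\gamma n}$. Their total probability is at most $e^{-\gamma n}$.

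*Removing the large coordinates.* Put
$$x'=WDx,\qquad y'=WDy,\qquad v=x'-y',\qquad\Delta=\|v\|/\sqrt n\le2.$$
The set $S=\{j:|v_j|>M\Delta\text{ or }|y'_j|>M\}$ has at most $2n/M^2$ elements. By (3), after excluding one event we have
$$\|v_S\|\le C\mu\Delta\sqrt n,\qquad\text{where }\mu=M^{-a}$$
and $a\in(0,1]$ is an absolute constant. Let $w=v-v_S$ and $\tilde x=y'+w$. Then
$$\|Tx'-T\tilde x\|\le\|x'-\tilde x\|\le C\mu\Delta\sqrt n.\tag{6}$$

The vector $e=\tilde x^2-(y')^2$ has coordinates $w_j(2y'_j+w_j)$, so $\|e\|_\infty\le4M^2\Delta$. Since $\|y'\|=\|x'\|$, its mean satisfies
$$|\bar e|=\tfrac1n\big|\|\tilde x\|^2-\|x'\|^2\big|\le C\mu\Delta.$$
The vector $w^2$ has mean at most $\Delta^2$ and $\ell_\infty$ norm at most $M^2\Delta^2$. Both $e$ and $w^2$ are independent of $P$. By Lemma 4.2, after excluding two more events,
$$\|Pe\|\le C\mu\Delta\sqrt n,\qquad\|P(w^2)\|\le C\Delta^2\sqrt n.\tag{7}$$

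*An absolute bound.* The first bound in (5) gives $\|T\tilde x-Ty'\|^2\le\|Pe\|_1\le C\mu n$. Together with (6), this yields
$$\|TWDx-TWDy\|^2\le C\mu n.\tag{8}$$
We need a bound proportional to $\Delta^2n$. For that, we first show that $Ty'$ has few small coordinates.

*Counting the small coordinates.* Let $z$ be an independent uniform vector of length $\sqrt n$. Excluding three more events, we have (8) also for the pair $y,z$. Put $\tau=\mu^{1/3}$.

The vector $TWDz$ is uniform on its sphere, so we can write it as $\sqrt n\,g/\|g\|$ with $g$ standard normal. We exclude the event $\|g\|>2\sqrt n$, which has probability at most $e^{-n/2}$. We also exclude the event that more than $8\tau n$ coordinates satisfy $|g_j|<4\tau$, which has probability at most $e^{-\tau n}$ by Chernoff's inequality.

Now at most $8\tau n$ coordinates of $TWDz$ are below $2\tau$ in absolute value. By (8) for the pair $y,z$, the set $J=\{j:|(Ty')_j|<\tau\}$ satisfies
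$$|J|\le8\tau n+C\mu n/\tau^2\le C\tau n.$$

*The relative bound.* We use the second bound in (5) outside $J$ and the third on $J$. By the Cauchy–Schwarz inequality and (7),
$$\|T\tilde x-Ty'\|^2\le\tau^{-2}\|Pe\|^2+|J|^{1/2}\|P(w^2)\|\le C(\mu^{4/3}+\mu^{1/6})\Delta^2n.$$
With (6) we obtain $\|\Psi x-\Psi y\|\le C\mu^{1/12}\|x-y\|$. Finally, $\mu=(2\gamma)^{a/C_1}$. So $C\mu^{1/12}\le\gamma^{c_0}$ for $c_0=a/(24C_1)$, provided that $\gamma_0$ is small enough. □

**Remark.** For large $n$, no product of $o(n\log n)$ gates satisfies Theorem 1.2. This follows from Ailon's entropy argument [1]. The quantity $\Phi(U)=-\sum_{i,j}U_{ij}^2\log U_{ij}^2$ vanishes for the identity. A gate acting on rows $i,i'$ preserves every sum $U_{ij}^2+U_{i'j}^2$, so it changes $\Phi$ by at most $2\log2$. On the other hand, apply the conclusion of the theorem to the coordinate vectors, with $\gamma=n^{-1/2}$. With high probability all entries of $U$ are at most $n^{-1/4}$ in absolute value, and then $\Phi(U)\ge\frac12n\log n$.

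# 5 The $\ell_1$ case and other target norms

In this section $d$ and $k$ are arbitrary positive integers, and $g$ is standard normal in $\mathbf R^k$.

**Theorem 5.1** *For every $\eta\in(0,1]$, there is a random $k\times d$ matrix $A$ that can be applied with $O\big(\log(3/\eta)\,(d+k)\log(d+k)\big)$ operations and has the following property. For every unit $x\in\mathbf R^d$, every 1-Lipschitz function $f\colon\mathbf R^k\to\mathbf R$, and every $t\in[0,\sqrt k]$,*
$$\mathrm{Prob}\big[|f(Ax)-\mathbf E[f(g)]|>(1+\eta)t\big]\le4e^{-t^2/2}.$$

**Proof.** Let $n\le4\max(d,k)$ be the smallest odd power of 2 with $n\ge d,k$. Take $U$ from Theorem 1.2 with $r=\lceil\log_2(3/\eta)\rceil\ge2$. Let $\chi$ be the length of an independent standard normal vector in $\mathbf R^n$. To compute $Ax$, we pad $x$ with zeros, apply $\chi U$, and keep the first $k$ coordinates.

With $\theta$ as in Theorem 1.2, the vector $\chi\theta$ is standard normal. Let $g$ consist of its first $k$ coordinates, so that $\|Ax-g\|\le\chi\|Ux-\theta\|$.

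We may assume $t^2\ge2$, since otherwise the claim is trivial. Apply Theorem 1.2 with $\gamma=t^2/(2n)$. Except with probability $e^{-t^2}$, we have $\|Ux-\theta\|\le2^{-r}t/\sqrt n$. Except with probability $e^{-2n}$, we have $\chi\le3\sqrt n$. If both hold, then $\|Ax-g\|\le\eta t$, and (F2) finishes the proof. □

**Corollary 5.2** *Let $A$ be as in Theorem 5.1 with $\eta=\frac1{10}$, let $x$ be a unit vector, and let $\varepsilon,\delta\in(0,1)$.*

(i) *For every normed space $X=(\mathbf R^k,\|.\|_X)$,*
$$\mathrm{Prob}\big[(1-\varepsilon)E_X\le\|Ax\|_X\le(1+\varepsilon)E_X\big]\ge1-4e^{-0.4\,\varepsilon^2k_*(X)}.$$

(ii) *If $k\ge4\varepsilon^{-2}\log(4/\delta)$ and $T=\frac1k\sqrt{\pi/2}\,A$, then*
$$\mathrm{Prob}\big[1-\varepsilon\le\|Tx\|_1\le1+\varepsilon\big]\ge1-\delta.$$

**Proof.** For (i), take $f=\|.\|_X/L_X$ and $t=\varepsilon\sqrt{k_*(X)}/1.1$. This is allowed because $k_*(X)\le k$. For (ii), note that $X=\ell_1^k$ has $E_X=k\sqrt{2/\pi}$ and $k_*(X)=2k/\pi$. □

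Taking $\delta=N^{-2}$ in (ii) gives the embedding of $N$ points into $\ell_1^k$ announced in the abstract, with success probability at least $\frac12$. In (i), the distribution of $A$ depends only on $d$ and $k$, and not on the norm.

**Corollary 5.3** *Let $X$ be $\mathbf R^k$ with any norm, let $\varepsilon\in(0,\frac12)$, and let $1\le d\le c\,\varepsilon^2k_*(X)/\log(1/\varepsilon)$. Then there is a linear map $T\colon\mathbf R^d\to\mathbf R^k$, computable with $O(k\log k)$ operations, such that*
$$(1-\varepsilon)\|x\|\le\|Tx\|_X\le(1+\varepsilon)\|x\|\qquad\text{for all }x\in\mathbf R^d.$$
*In particular, for fixed $\varepsilon$, the whole of $\ell_2^d$ embeds in this way into $\ell_1^{O(d)}$ with $O(d\log d)$ operations.*

**Proof.** Let $T=A/E_X$ and $s=\varepsilon/4$. Apply Corollary 5.2(i), with accuracy $s$, to an $s$-net of $S^{d-1}$ of size at most $(3/s)^d$. If $c$ is small, then with positive probability the estimate holds at every point of the net. Approximation by net points gives $\|T\|\le(1+s)/(1-s)\le1+\varepsilon$ for the operator norm. It then gives $\|Tx\|_X\ge1-s-s\|T\|\ge1-\varepsilon$ for all unit $x$. □

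**Remark.** Theorem 1.2 describes the image of one vector at a time. It makes no claim about the joint distribution of several images. Such information is used in Gordon's theorem [11], which removes the factor $\log(1/\varepsilon)$ for Gaussian matrices, and we do not remove this factor from Corollary 5.3. We also leave open the explicit construction of the matrix $W$.
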